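\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{Tie-Breaking Restores Karlin's Exponent\\ for Fictitious Play in Win-Lose Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karlin conjectured in 1959 that fictitious play solves zero-sum games at rate $O(t^{-1/2})$. Daskalakis and Pan refuted this by breaking ties adversarially in a game with payoffs in $\{0,1\}$, and asked whether a better tie-breaking rule would save the conjecture. For general payoffs, none does. We give an explicit randomized rule under which fictitious play converges at rate $O((m+n)^{3/2}\sqrt{\log t/t})$ in \emph{every} $m\times n$ game with payoffs in $\{0,1\}$. If such a game has a unique equilibrium, a second rule attains rate $t^{-3/5}$ up to logarithmic factors, which is faster than Karlin conjectured.
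\end{abstract}

\section{Introduction}

A two-player zero-sum game is given by an $m\times n$ matrix $A$ of payments from the column player to the row player. The quality of a pair of mixed strategies $x,y$ is measured by
\[
f_A(x,y)=\max_i\,(Ay)_i-\min_j\,(x^{\rm T}A)_j .
\]
This quantity is nonnegative and vanishes exactly at equilibria, which exist by von Neumann's theorem~\cite{vN}.

Brown's \emph{fictitious play}~\cite{Brown} searches for an equilibrium by letting the players repeat the game. Their first moves are arbitrary. If $x(t)$ and $y(t)$ are the frequencies of their first $t$ moves, they next choose, simultaneously,
\begin{equation}\label{eq:fp}
i_t\in\arg\max_i\,(Ay(t))_i,\qquad j_t\in\arg\min_j\,(x(t)^{\rm T}A)_j .
\end{equation}
Robinson~\cite{Robinson} proved that $f_A(x(t),y(t))\to0$ however the ties in~\eqref{eq:fp} are resolved. Her argument gives the rate $O(t^{-1/(m+n-2)})$~\cite{Shapiro}, so the number of steps it needs for a fixed accuracy is exponential in the size of the game. Karlin expected the exponent to be independent of the size.

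\begin{conjecture}[\cite{Karlin}]\label{conj}
In every zero-sum game, $f_A(x(t),y(t))=O(t^{-1/2})$.
\end{conjecture}

Daskalakis and Pan~\cite{DP} disproved the conjecture. On the identity matrix $I_n$, an adversary who controls the ties can force the rate $\Theta(t^{-1/n})$. They asked whether some tie-breaking rule makes the conjecture true. In full generality the answer is no: Wang~\cite{Wang} and Abernethy, Lazarsfeld and Wibisono~\cite{ALW26} constructed slow executions with no ties after the first move. The positive results that we know of concern two special families, diagonal matrices~\cite{ALW21} and generalized rock-paper-scissors~\cite{LPSW}.

We show that tie-breaking alone restores Karlin's exponent in all \emph{win-lose games}, that is, games with $A\in\{0,1\}^{m\times n}$. This class contains the example of~\cite{DP}, and every finite game without chance moves or draws in which only winning matters. It can also encode any game with payoffs in $\{0,\frac1q,\dots,1\}$. Replace each entry $a$ by a $q\times q$ circulant $0/1$ block with row sums $qa$. Summing a pair of mixed strategies over blocks then gives a pair for the original game, with no larger value of $f$.

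Our rule is short. The row player draws two columns and a threshold at random, and looks at the difference between his cumulative payoffs against these columns. Among his best responses, he plays one that pushes this difference away from the threshold. The column player does the same. We call this the \emph{repelling rule}.

\begin{theorem}\label{thm:one}
There is an absolute constant $K$ with the following property. In every $m\times n$ win-lose game, after any first move, and for every $t\ge2$, fictitious play with the repelling rule satisfies
\[
f_A(x(t),y(t))\le K\,(m+n)^{3/2}\sqrt{\frac{\log t}{t}}
\]
with probability at least $1-2t^{-2}$. Hence, almost surely, the bound holds for all large $t$.
\end{theorem}

The players randomize independently, and every move is an exact pure best response to the unweighted history. Thus fictitious play reaches accuracy $\epsilon$ in a number of steps polynomial in $m$, $n$ and $1/\epsilon$, on the class of games where it was first shown to be slow.

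One might expect $t^{-1/2}$ to be the limit for a general rule, since it is the exact rate of lexicographic tie-breaking on $I_n$~\cite{ALW21}. Our second result goes past it.

\begin{theorem}\label{thm:two}
There is a tie-breaking rule, using shared randomness, such that in every win-lose game with a unique equilibrium, after any first move, fictitious play almost surely satisfies
\[
f_A(x(t),y(t))=\Ot(t^{-3/5}).
\]
In particular, Conjecture~\ref{conj} holds for these games under this rule.
\end{theorem}

Here and below, $\Ot(\cdot)$ hides a fixed power of the logarithm of the number of steps, and a constant that may depend on $A$.

\begin{remark}
There are finitely many win-lose games of each size. Fixing the random bits therefore gives deterministic, time-dependent rules with the same asymptotic guarantees for all games of that size.
\end{remark}

Neither proof uses induction on the game. The underlying fact is that fictitious play with lexicographic tie-breaking can be run backwards. The repelling rule keeps this property, and it also thins out the distribution of the state whenever best responses change in quick succession. Only polynomially many states can be reached in $t$ steps, which limits how often this happens. Section~\ref{sec:prelim} outlines the argument, and Sections~\ref{sec:one} and~\ref{sec:two} give the proofs.

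Our results leave several questions open. For win-lose games with several equilibria, we fall short of Conjecture~\ref{conj} by the factor $\sqrt{\log t}$, which we can remove only on average over time (Remark~\ref{rem:avg}). We do not know whether every win-lose game admits an execution with rate $O(1/t)$, as $I_n$ does~\cite{DP}. We do not address the other question of~\cite{DP}, about games with random real payoffs.

\paragraph{Related Work}
Good rates are known for modifications of the dynamic. Continuous-time fictitious play converges at rate $O(1/t)$~\cite{Harris}. Perturbing the cumulative payoffs by noise of order $\sqrt t$ gives rate $O(t^{-1/2})$~\cite{Hannan,KV}. Anticipatory and optimistic variants attain $O(1/t)$ in some small or structured games~\cite{CWK,LPSS}. These discrete-time variants all play strategies that need not be best responses.

We use several earlier ideas. The unnormalized gap $t f_A$ is nondecreasing and grows only when best responses change; this is the starting point of~\cite{ALW21}. The two ways of treating a tie, switching at once or one step late, appear in~\cite{DP} as the padding and main dynamics for $I_2$. Cheung and Piliouras~\cite{CP} showed that multiplicative weights expands volume in the space of cumulative payoffs, and deduced instability. We use a discrete form of volume expansion to prove fast convergence. Our counting lemma is in the spirit of the entropy compression method that grew out of~\cite{MT}.

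\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Basic Definitions:}
From now on $A=(a_{ij})\in\{0,1\}^{m\times n}$ and $N=m+n$. We write $a_i$ for row $i$ of $A$ and $a^j$ for column $j$. A \emph{state} is a pair $z=(U,V)\in\mathbb Z^n\times\mathbb Z^m$. Its sets of best responses are
\[
\cR(z)=\arg\max_i V_i,\qquad \cC(z)=\arg\min_j U_j .
\]
The \emph{deficit} of row $i$ is $\max V-V_i$, and that of column $j$ is $U_j-\min U$. The \emph{tied game} of $z$ is the submatrix of $A$ on $\cR(z)\times\cC(z)$.

A move $(i,j)$ is \emph{legal} at $z$ if it lies in $\cR(z)\times\cC(z)$, and it then leads to $(U+a_i,V+a^j)$. Conversely, $(i,j)$ is a \emph{move into} $z'=(U',V')$ if it is legal at $(U'-a_i,V'-a^j)$, which we then call a \emph{predecessor} of $z'$.

Replacing $(a_{ij})$ by $(1-a_{ji})$ exchanges the players. Every definition and claim about rows thus has a counterpart about columns, which we use without restating it.

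\medskip\noindent\textbf{Dynamic:}
Following~\cite{Robinson,DP}, we describe fictitious play by its cumulative payoffs.

\begin{definition}
A \emph{dynamic} is a sequence of states $z(t)=(U(t),V(t))$ with $z(0)=0$, in which step $t$ takes $z(t)$ to $z(t+1)$ by a legal move $(i_t,j_t)$. Its \emph{gap} is $G(t)=\max V(t)-\min U(t)$.
\end{definition}

Dynamics are the executions of~\eqref{eq:fp}, and $f_A(x(t),y(t))=G(t)/t$. Write $\cR_t,\cC_t$ for the best responses at $z(t)$. A strategy that is behind is behind by at least $1$, so it cannot overtake in one step. This has two consequences:
\begin{gather}
\cR_t\cap\cR_{t+1}\neq\emptyset,\qquad \cC_t\cap\cC_{t+1}\neq\emptyset,\label{eq:overlap}\\
G(t+1)-G(t)=\max_{i\in\cR_t}a_{ij_t}-\min_{j\in\cC_t}a_{i_tj}\in\{0,1\}.\label{eq:gain}
\end{gather}
So the gap stays the same when the move is a saddle point of the tied game. Otherwise it grows by one, and we call the step a \emph{miss}. A miss is a \emph{row miss} if $a_{i_tj_t}=0$, and a \emph{column miss} otherwise.

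A state is \emph{row-contested} if some column of its tied game is not constant. A row miss can occur only at such a state. We say that step $t$ has a property of states if $z(t)$ has it.

\medskip\noindent\textbf{Outline of our Argument:}
Fix a horizon $T$ and a scale $L$. At most about $T/L$ row-contested steps are followed by $L$ steps that are not row-contested. At each of the others, we show that there are columns $c,c'$ with $|U_c-U_{c'}|\le L$ such that the row player's choice affects $U_c-U_{c'}$.

Consider this difference as a point on the integer line. A fixed priority among tied rows translates the line. Pushing points away from a threshold is also injective, but it leaves a hole at the threshold. If the threshold is random in $[-L,L]$, every nearby point is in the hole with probability of order $1/L$. Each such step therefore thins the distribution of the state by a factor $1-\Omega(1/L)$. There are only $T^{O(N)}$ states, so there can be only $O(L\log T)$ such steps in a fixed game. Balancing this against $T/L$ gives Theorem~\ref{thm:one}.

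The repelling rule makes no attempt to avoid misses. For Theorem~\ref{thm:two} we repel only occasionally, and otherwise play a saddle point of the tied game wherever this does not pile up probability on one state. The remaining misses require two linear coincidences at once, and occasional repulsion is enough to make these rare.

\section{The Repelling Rule}\label{sec:one}

Let $B$ be a set of strategies with integer \emph{increments} $(d_b)_{b\in B}$, let $q$ be an integer, and let $\theta\in\mathbb Z+\frac12$. To \emph{push $q$ away from $\theta$} is to choose the $b\in B$ of least index that maximizes $d_b$ if $q>\theta$, and the one of least index that minimizes $d_b$ if $q<\theta$.

\begin{definition}[Repelling rule]
Define the nondecreasing sequence
\[
L_t=\left\lceil\sqrt{\frac{t+2}{N^3\ln(t+2)}}\ \right\rceil,\qquad t\ge1 .
\]
At step $t\ge1$, the row player draws a \emph{seed} $(c,c',\theta)$ uniformly, where $c,c'$ are columns, $\theta\in\mathbb Z+\frac12$ and $|\theta|<L_t+2$. He chooses from $\cR_t$ by pushing $U_c-U_{c'}$ away from $\theta$, with increments $d_i=a_{ic}-a_{ic'}$.

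The column player independently draws two rows $r,r'$ and a threshold from the same range. She chooses from $\cC_t$ by pushing $V_r-V_{r'}$ away from it, with increments $d_j=a_{rj}-a_{r'j}$.
\end{definition}

In terms of dynamics, Theorem~\ref{thm:one} says that $G(T)=O(\sqrt{N^3T\log T})$ with probability at least $1-2T^{-2}$. We derive it from the following lemma, which applies to any rule.

\begin{lemma}\label{lem:count}
Suppose that at step $t\ge1$, given the past and $z(t)=z$, the move $g$ is played with probability $P_t(z,g)$. Let $b_t\ge0$ be functions on states such that, for all $t\ge1$ and all $z'$,
\begin{equation}\label{eq:inflow}
\sum_{(z,g)}P_t(z,g)\,e^{b_t(z)}\le1 .
\end{equation}
Here the sum is over the states $z$ reachable at time $t$ and the moves $g$ leading from $z$ to $z'$. Then for each $T\ge1$, with probability at least $1-(T+1)^{-2}$,
\[
\sum_{1\le t<T}b_t(z(t))\le N\ln(T+1).
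\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $W_T=\exp\sum_{1\le t<T}b_t(z(t))$. By~\eqref{eq:inflow} and induction on $T$, we have $\mathbb E[W_T\mathbf 1\{z(T)=z\}]\le1$ for every $z$. The state $z(T)$ is determined by the number of times each strategy has been played, so it takes at most $(T+1)^{N-2}$ values. Hence $\mathbb E W_T\le(T+1)^{N-2}$, and Markov's inequality finishes the proof.
\end{proof}

To check~\eqref{eq:inflow} we need to know how different states can lead to the same state.

\begin{claim}\label{cl:rect}
The moves into a state $z'$ form a product set $I\times J$. All of $I\times J$ is legal at every predecessor of $z'$. Moreover, $a_{ij}+a_{kl}=a_{il}+a_{kj}$ for all $i,k\in I$ and $j,l\in J$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:rect}]
Let $(i,j)$ and $(k,l)$ be moves into $(U',V')$. Their legality gives
\begin{align*}
a_{ij}-a_{kj}&\le V'_i-V'_k\le a_{il}-a_{kl},\\
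a_{kj}-a_{kl}&\le U'_j-U'_l\le a_{ij}-a_{il}.
\end{align*}
The first line implies $a_{ij}+a_{kl}\le a_{il}+a_{kj}$, and the second implies the reverse. So all four inequalities are equalities. Therefore both $i$ and $k$ maximize each of $V'-a^j$ and $V'-a^l$, and both $j$ and $l$ minimize each of $U'-a_i$ and $U'-a_k$. All three assertions follow.
\end{proof}

Next we record how pushing looks when run backwards. Fix $B$, $d$, $\theta$ and an integer $u$, the position after the move. Call $b\in B$ \emph{consistent} if pushing $u-d_b$ away from $\theta$ selects $b$. A consistent $b$ stays consistent when $B$ is replaced by a subset containing $b$.

\begin{claim}\label{cl:push}
At most one $b\in B$ is consistent. If $d$ is not constant on $B$ and $\theta=u-\min_B d-\frac12$, then none is.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:push}]
Positions on the same side of $\theta$ give the same choice. So two distinct consistent strategies could be labeled so that $u-d_b>\theta>u-d_{b'}$. Then $d_b<d_{b'}$, although $b$ maximizes $d$, a contradiction. For the stated $\theta$, every maximizer $b$ has $u-d_b<\theta$ and every minimizer has $u-d_b>\theta$, so neither is consistent.
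\end{proof}

Call a state $z$ \emph{row-sensitive at range $L$} if there are columns $c,c'$ such that $|U_c-U_{c'}|\le L$ and $a_{ic}-a_{ic'}$ is not constant over $i\in\cR(z)$. Let $M_t=n^2(2L_t+4)$ be the number of row seeds.

\begin{claim}\label{cl:inflow}
The repelling rule satisfies~\eqref{eq:inflow} with $b_t(z)=1/M_t$ if $z$ is row-sensitive at range $L_t$, and $b_t(z)=0$ otherwise.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:inflow}]
Let $I\times J$ be the moves into $z'=(U',V')$. We prove~\eqref{eq:inflow} conditionally on the column player's seed, with rows $r,r'$.

Suppose that $(i,j)\in I\times J$ and that she selects $j$ at $(U'-a_i,V'-a^j)$. By Claim~\ref{cl:rect} all of $J$ is available there, so $j$ is consistent for $B=J$ and $u=V'_r-V'_{r'}$. This condition does not involve $i$. By Claim~\ref{cl:push}, at most one column $j$ contributes to the sum.

Fix this $j$. The predecessors $(U'-a_i,V'-a^j)$, $i\in I$, have a common set $\cR$ of best rows. By Claim~\ref{cl:push} with $B=\cR$, for each row seed at most one $i\in I$ is selected at its own predecessor. If none of these predecessors is row-sensitive at range $L_t$, the sum is therefore at most $1$.

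Otherwise, let $c,c'$ witness that $(U,V)=(U'-a_i,V'-a^j)$ is row-sensitive at range $L_t$. Put $u=U'_c-U'_{c'}$ and
\[
\theta=u-\min_{\cR}d-\tfrac12=(U_c-U_{c'})+(d_i-\min_{\cR}d)-\tfrac12 .
\]
Then $|\theta|<L_t+2$, so $(c,c',\theta)$ is a seed, and no row is consistent for it. The sum is at most $(1-1/M_t)\,e^{1/M_t}\le1$.
\end{proof}

It remains to show that frequent contested steps are sensitive. This holds in every dynamic.

\begin{claim}\label{cl:space}
If $z(t)$ and $z(s)$ are row-contested and $t<s\le t+L$, then $z(t)$ is row-sensitive at range $L$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:space}]
Take $j\in\cC_t$ that is not constant on $\cR_t$, and let $Q=\{i\in\cR_t:a_{ij}=1\}$. Suppose that every column in $\cC_t\cup\dots\cup\cC_s$ agrees with column $j$ on $\cR_t$. Then the rows of $Q$ take the sole lead at step $t$ and gain $1$ at each later step up to $s$. So $\cR_s=Q$, and the tied game of $z(s)$ is all ones, a contradiction.

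Hence some $c\in\cC_\tau$, with $t\le\tau\le s$, differs from $j$ on $\cR_t$. The difference $a_{ic}-a_{ij}$ is nonpositive on $Q$, nonnegative on $\cR_t\setminus Q$, and not identically zero. Both sets are nonempty, so it is not constant. Finally,
\[
U_j(t)\le U_c(t)\le U_c(\tau)\le U_j(\tau)\le U_j(t)+L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Since $G(T)\le T$, we may assume that $N^3\ln T\le T$. By Lemma~\ref{lem:count} and Claim~\ref{cl:inflow}, with probability at least $1-T^{-2}$, the number of steps $1\le t<T$ that are row-sensitive at range $L_t$ is at most
\[
M_T\,N\ln(T+1)\le6N^3L_T\ln(T+1)=O\big(\sqrt{N^3T\log T}\big).
\]
By Claim~\ref{cl:space}, the other row-contested steps in $[2^k,2^{k+1})$ are more than $L_{2^k}$ apart. Their total number before $T$ is at most
\[
\sum_{k:\,2^k<T}\Big(1+\frac{2^k}{L_{2^k}}\Big)=O\big(\sqrt{N^3T\log T}\big).
\]
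This bounds the row misses after step $0$. The same bound holds for column misses, and $G(T)$ is the total number of misses.
\end{proof}

\begin{remark}\label{rem:avg}
Suppose that we use $L_t=\lceil\sqrt t\,\rceil$ instead. Weighting step $t$ by $t^{-1/2}$, the two estimates above give $\sum_{1\le t<T}(G(t+1)-G(t))/\sqrt t=O(N^3\log T)$ almost surely. Exchanging the order of summation yields
\[
\limsup_{T\to\infty}\ \frac1{\ln T}\sum_{t\le T}\frac1t\cdot\sqrt t\,f_A(x(t),y(t))=O(N^3).
\]
So, in every win-lose game, Karlin's bound holds on logarithmic average with no extra factor.
\end{remark}

\section{Beyond Karlin's Rate}\label{sec:two}

In this section we prove Theorem~\ref{thm:two}, that is, $G(T)=\Ot(T^{2/5})$. The rule distinguishes three kinds of states.

\begin{itemize}
\item An \emph{orphan} is a state with no predecessor. No dynamic is at an orphan after time $0$.

\item A \emph{corner} is a state whose tied game is $2\times2$ with an odd number of ones. Such a game has exactly two saddle points.

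\item A \emph{row crossing} is a state $z=(U,V)$ with $\cR(z)=\{i,k\}$, $\cC(z)=\{j\}$, $a_{ij}=1$ and $a_{kj}=0$. Its only saddle point is $(i,j)$. Column crossings are defined symmetrically.
\end{itemize}

For a row crossing $z$, put $D=a_i-a_k$ and $z_s=(U+sD,V)$ for integers $s\ge0$. Consider the least $s$ with $\cC(z_s)\ne\{j\}$. If it exists and $j\in\cC(z_s)$, we call $z_s$ the \emph{end} of $z$. The crossing is \emph{blocked} if it has an end, and this end is neither a corner nor an orphan.

Let $\Psi$ be the finite set of functionals $\psi(z)=\lambda\cdot U+\mu\cdot V$ in which each of $\lambda$ and $\mu$ has entries in $\{-2,\dots,2\}$ summing to zero. A move $(i,j)$ changes $\psi$ by the \emph{row increment} $\lambda\cdot a_i$ plus the \emph{column increment} $\mu\cdot a^j$. Let
\[
w(x)=\frac1{(x+2)\ln^2(x+2)},\qquad w(\infty)=0 .
\]

\begin{definition}[Mixed rule]
Step $t\ge1$ is \emph{repelling} with probability $p_t=t^{-1/5}$, independently of the past. Otherwise it is \emph{frugal}.
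\begin{enumerate}
\item In a repelling step, draw a player and $\psi\in\Psi$ uniformly, and draw $\theta\in\mathbb Z+\frac12$ with probability proportional to $w(|\theta|)$. The drawn player chooses a best response by pushing $\psi(z(t))$ away from $\theta$, using that player's own increments. The other player chooses a best response uniformly.

\item In a frugal step, play the saddle point at an unblocked crossing, one of the two saddle points uniformly at a corner, and a uniformly random legal move at any other state.
\end{enumerate}
\end{definition}

The \emph{inflow} to $z'$ of either kind of step is the sum, over the moves into $z'$ from predecessors that are not orphans, of the probability of that move at its predecessor.

\begin{claim}\label{cl:frugal}
A frugal step has inflow at most $1$ to every state.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:frugal}]
Let $h$ be the number of moves into $z'$. The case $h\le1$ is trivial. By Claim~\ref{cl:rect}, these $h$ moves are legal at every predecessor.

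If $h\ge3$, no predecessor is a crossing. None is a corner either: all four of its moves would be moves into $z'$, contradicting the identity in Claim~\ref{cl:rect}. So each move has probability at most $1/h$.

If $h=2$, each move has probability at most $\frac12$, unless it is the saddle point of an unblocked crossing. Say it is the move $(i,j)$ at an unblocked row crossing $z$. The other move into $z'$ must be $(k,j)$, made from $z_1$. Since $j\in\cC(z_1)$, the state $z_1$ is either another unblocked crossing or the end of $z$. In the latter case it is a corner or an orphan. As $(k,j)$ is not a saddle point, it contributes nothing in any of these cases.
\end{proof}

Call $\psi$ \emph{steerable} at $z$ if its row increment is not constant on $\cR(z)$, or its column increment is not constant on $\cC(z)$. Define
\[
\ell(z)=\min\{|\psi(z)|:\psi\in\Psi\text{ is steerable at }z\},
\]
with $\min\emptyset=\infty$. A state that is row- or column-sensitive at range $L$ has $\ell(z)\le L$.

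\begin{claim}\label{cl:few}
Almost surely, for all large $T$ and simultaneously for all $1\le L\le T$,
\[
\#\{t<T:\ell(z(t))\le L\}=\Ot(L\,T^{1/5}).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:few}]
Let $I\times J$ be the moves into $z'$. Condition a repelling step on its draws, and say the row player is drawn. Fix $j\in J$. The predecessors $(U'-a_i,V'-a^j)$, $i\in I$, have a common set of best rows. At them, $\psi$ equals $u-d_i$, where $u=\psi(z')-\mu\cdot a^j$ and $d_i=\lambda\cdot a_i$. By Claim~\ref{cl:push}, at most one $i$ is selected at its own predecessor. By Claim~\ref{cl:rect}, column $j$ is selected there with probability at most $1/|J|$. So the conditional inflow is at most $1$.

Now let $z$ be any predecessor of $z'$ with $\ell(z)<\infty$, and let $\psi$ attain $\ell(z)$. Say its row increment is not constant on $\cR(z)$. Claim~\ref{cl:push} gives a threshold with $|\theta|\le\ell(z)+4N+1$ for which one column of $J$ contributes nothing. For that draw the conditional inflow is at most $1-1/N$. Thus a repelling step has inflow at most $1-\kappa\,w(\ell(z))$, where $\kappa>0$ depends only on $m$ and $n$.

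Choose the predecessor $z$ with the least $\ell(z)$, and combine this bound with Claim~\ref{cl:frugal}. We obtain~\eqref{eq:inflow} with $b_t=\kappa\,p_t\,w(\ell(\cdot))$. By Lemma~\ref{lem:count} and the Borel--Cantelli lemma, almost surely for all large $T$,
\[
\kappa\,T^{-1/5}\,w(L)\cdot\#\{1\le t<T:\ell(z(t))\le L\}\le N\ln(T+1)
\]
for every $L$.
\end{proof}

From now on, assume that $A$ has a unique equilibrium $(x^*,y^*)$, with value $v$. Call a pure strategy \emph{essential} if it has positive probability in this equilibrium. Call $\psi\in\Psi$ \emph{proper} if it is nonzero and $\lambda,\mu$ are supported on essential strategies.

\begin{claim}\label{cl:unique}
In every dynamic the following hold, with constants depending on $A$.
\begin{enumerate}
\item[(a)] Essential strategies have deficit $O(G(t))=o(t)$ at time $t$. For large $t$, all other strategies have deficit $\Omega(t)$.
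\item[(b)] Let $\psi$ be proper. An interval of steps before $T$, on which both increments of $\psi$ are constant along the moves played, has length $O(G(T))$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:unique}]
We use three standard results. First, $G(t)=o(t)$~\cite{Robinson}. Second, the distance from a point to the solution set of a fixed feasible linear system is at most a constant times the largest violation~\cite{Hoffman}. This gives
\begin{equation}\label{eq:hoff}
\|t\,x(t)-t\,x^*\|+\|t\,y(t)-t\,y^*\|=O(G(t)).
\end{equation}
Third, every matrix game has an equilibrium at which each pure strategy of probability zero does strictly worse than the value~\cite{GT}. Here that equilibrium must be $(x^*,y^*)$. Since $V(t)=tAy^*+O(G(t))$ and $U(t)=tA^{\rm T}x^*+O(G(t))$, part (a) follows.

For (b), suppose that $\lambda\neq0$; the case $\mu\ne0$ is symmetric. If $\lambda\cdot a_i$ were constant over the essential rows, the constant would be $x^{*\rm T}A\lambda=v\sum_j\lambda_j=0$. Then $y^*+\epsilon\lambda$ would be optimal for small $\epsilon>0$, contrary to uniqueness. So some essential row $i$ is never played during the interval. By~\eqref{eq:hoff} at both ends of the interval and the monotonicity of $G$, its length times $x_i^*$ is $O(G(T))$.
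\end{proof}

The next claim exhibits the second coincidence that a frugal miss requires.

\begin{claim}\label{cl:coinc}
For all large $t$, if step $t$ is a frugal miss, then some proper $\psi$ satisfies $|\psi(z(t))|\le2$ and $\psi(z(t+1))=\psi(z(t))$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:coinc}]
Say it is a row miss at $z=z(t)$. The move played is $(k,j)$ with $a_{kj}=0$, and some $i\in\cR(z)$ has $a_{ij}=1$. The functional $\varphi=V_i-V_k$ vanishes at $z$ and increases by $1$ in this step. We find a second functional $\varphi'$ with $|\varphi'(z)|\le2$.

\smallskip\emph{Case 1: a row $k'\notin\{i,k\}$ has deficit at most $1$.} Take $\varphi'=V_{k'}-V_i$.

\smallskip\emph{Case 2: $\cC(z)$ contains a column $c\ne j$.} Take $\varphi'=U_c-U_j$.

\smallskip\emph{Case 3: neither of these holds.} Then $z$ is a row crossing, and it is blocked because the step is a miss. Let $z_s$ be its end, and let $c\in\cC(z_s)\setminus\{j\}$. Column $c$ has caught up with $j$, so $D_c<D_j=1$.

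We show that a third column $c'$ has deficit at most $1$ at $z_s$. Suppose not. The tied game of $z_s$ is then on $\{i,k\}\times\{j,c\}$. Since $z_s$ is not a corner and $D_c<1$, this game is the identity matrix. Since $z_s$ is not an orphan, there is a move $(i_0,j_0)$ into it. Both strategies of this move have deficit at most $1$ at $z_s$, so they belong to the tied game. At $z_s$ we have $V_i=V_k$, so $i_0$ was a best response before the move only if $a_{i_0j_0}=0$. We also have $U_j=U_c$, so $j_0$ was a best response only if $a_{i_0j_0}=1$. This is a contradiction.

Now take
\[
\varphi'=(1-D_c)(U_{c'}-U_j)-(1-D_{c'})(U_c-U_j).
\]
It is unchanged when $D$ is added to $U$, so $\varphi'(z)=\varphi'(z_s)\in[0,2]$.

\smallskip
For large $t$, every strategy involved is essential. For those of deficit at most $1$ at $z$, this follows from Claim~\ref{cl:unique}(a). It remains to treat $c,c'$ in Case 3. The rows $i,k$ are essential, so, as in the proof of Claim~\ref{cl:unique}(b), $D$ is not constant on the essential columns. Hence some essential column $c_0$ has $D_{c_0}\le0$, and $s$ is at most its deficit at $z$, which is $o(t)$. The deficits of $c,c'$ at $z$ are at most $2s+1$, so these columns are essential.

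In all cases $\varphi'$ is not a multiple of $\varphi$. Let $\beta$ be its change in step $t$, and put $\psi=\varphi'-\beta\varphi$. In Case 1 we have $\beta\in\{-1,0\}$. In Cases 2 and 3, $\varphi'$ involves only $U$ and its positive coefficients sum to at most $2$, so $|\beta|\le2$. Thus $\psi$ lies in $\Psi$, is proper, and has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
All estimates below hold almost surely for large $T$. Call a step \emph{contested} if it is row- or column-contested. Consider $E$ intervals of steps before $T$, of total length $\Lambda$. By Claims~\ref{cl:space} and~\ref{cl:few}, for every $1\le L\le T$ the number of contested steps in them is at most
\begin{equation}\label{eq:contested}
2(E+\Lambda/L)+\Ot(L\,T^{1/5}).
\end{equation}

\smallskip\noindent\textbf{Repelling misses.}
Apply~\eqref{eq:contested} to the single interval $[0,T)$ with $L=T^{2/5}$. There are $\Ot(T^{3/5})$ contested steps before $T$. Let $Y_T$ be the sum of $p_t$ over the contested steps $1\le t<T$. Summing over dyadic blocks gives $Y_T=\Ot(T^{2/5})$.

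Let $X_T$ be the number of these steps that are repelling. Whether a step is contested is known before its coin is tossed, and $1+(e-1)p\le e^{2p}$. Hence $\mathbb E\,e^{X_T-2Y_T}\le1$. By Markov's inequality and the Borel--Cantelli lemma, $X_T\le2Y_T+2\ln T$. So there are $\Ot(T^{2/5})$ repelling misses.

\smallskip\noindent\textbf{Frugal misses.}
For a proper $\psi$, call step $t$ \emph{$\psi$-quiet} if $|\psi(z(t))|\le2$, the step leaves $\psi$ unchanged, and $\psi$ is not steerable at $z(t)$. By Claim~\ref{cl:coinc}, each frugal miss, with finitely many exceptions, either has $\ell(z(t))\le2$ or is $\psi$-quiet for some proper $\psi$. There are $\Ot(T^{1/5})$ steps of the first kind, by Claim~\ref{cl:few}.

For each proper $\psi$, split the $\psi$-quiet steps before $T$ into maximal intervals. By~\eqref{eq:overlap}, if $\psi$ is steerable at neither $z(t)$ nor $z(t+1)$, then both of its increments are the same in steps $t$ and $t+1$. We use this twice.

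First, both increments are constant on each interval. By Claim~\ref{cl:unique}(b), each interval has length $O(G(T))$.

Second, suppose that an interval ends with step $t<T-1$. Then $\psi$ is steerable at $z(t+1)$, since otherwise step $t+1$ would also be $\psi$-quiet. So $\ell(z(t+1))\le2$. By Claim~\ref{cl:few}, the number of intervals, over all proper $\psi$, is $E=\Ot(T^{1/5})$.

Apply~\eqref{eq:contested} with $\Lambda=O(E\,G(T))$ and $L=\sqrt{G(T)+1}$. The intervals contain $\Ot\big(T^{1/5}\sqrt{G(T)+1}\big)$ misses.

\smallskip
Adding the two counts,
\[
G(T)\le\Ot(T^{2/5})+\Ot\big(T^{1/5}\sqrt{G(T)+1}\big).
\]
It follows that $G(T)=\Ot(T^{2/5})$.
\end{proof}

\end{document}
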